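# Mask-Seeded Samplers and the Step Complexity of Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models generate $D$ tokens from a vocabulary of size $q$ in several steps, drawing the tokens independently within each step. This factorization is widely regarded as the obstacle to few-step generation. However, known lower bounds concern a single step, restricted networks, or samplers that follow the true posterior marginals, while worst-case guarantees for masked models are linear in $D$. The number of steps that the model class itself requires has remained open. We propose the *mask-seeded sampler*, which uses the set of masked positions as shared randomness. It samples any distribution to total variation error $\varepsilon$ in $O(q+\log D+\log q\log(1/\varepsilon))$ factorized steps, without remasking, extra tokens or latent variables. We also prove that $\Omega(\min\{q,D/\log^2D\}+\log\log D)$ steps are necessary, whatever the network. At fixed accuracy, the step complexity of masked diffusion is therefore $\Theta(q)$ throughout the range $\log D\le q\le D/\log^2D$. For the uniform source, we show that two steps represent every distribution exactly, and that the worst-case error of one step is $\Theta(1/q)$.

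## 1. Introduction

Discrete diffusion and flow models (Austin et al., 2021; Sahoo et al., 2024; Gat et al., 2024) update many tokens with one network call. The updates are independent given the current sequence, which causes an error when the tokens are correlated. For masked models that use the true posterior marginals, this error is well understood (Li & Cai, 2025; Chen et al., 2025; Lavenant & Zanella, 2025). Such samplers can require $\Omega(D)$ steps even when the vocabulary has constant size (Feng et al., 2025). Several recent methods respond by enlarging the model with latent variables or additional mask states (Hayakawa et al., 2025; Yoo et al., 2026; Peng et al., 2026; Ahmed et al., 2026). On the other hand, a distilled model keeps the factorized form but is free to abandon the true marginals (Deschenaux & Gulcehre, 2025). Existing results do not determine how far this freedom can reduce the number of steps.

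In this paper, we ask how many factorized steps are needed to generate *every* distribution when the per-token update rules are arbitrary. For masked models, the answer is governed by the vocabulary size and depends only weakly on the length. The reason is that a partly revealed sequence contains randomness that does not appear in the output, namely its mask pattern. A network can use this pattern as a seed to coordinate its predictions. The independent decisions to unmask then replenish the seed.

**Contribution.** We obtain the following results.

1. We construct a masked sampler for any target distribution that uses $O(q+\log D)$ steps at fixed accuracy and never leaves the support of the target. For a fixed vocabulary, this reduces the worst-case number of steps from linear to logarithmic in $D$.
2. We prove lower bounds for all masked samplers, with no restriction on the network. They match the upper bound up to a constant when $\log D\le q\le D/\log^2D$. For samplers that stay in the support, the complexity is $\Theta(\min\{q,D\})$ for all $q\ge\log D$. Even for $q=2$, no constant number of steps suffices.
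3. We show that, from the uniform source, two steps are necessary and sufficient to represent all distributions exactly, and we determine the order of the one-step error.

These results concern what factorized samplers can represent. They do not address the cost of training. The Appendix contains all proofs.

## 2. Factorized Samplers and Step Complexity

This section defines the model class and the quantity we study. Throughout, $D,q\ge2$ and logarithms are in base 2.

### 2.1. Factorized Samplers

Let $p$ be a distribution on $[q]^D$, and let $\perp$ be the mask symbol. A *state* is an element of $([q]\cup\{\perp\})^D$.

**Definition 1 (Factorized sampler).** A $K$-step factorized sampler is a Markov chain of states $Z_0,\dots,Z_K$ with $Z_K\in[q]^D$ and
$$
\mathbb P(Z_t=z'\mid Z_{t-1}=z)=\prod_{i=1}^D\pi_{t,i}(z_i'\mid z).
$$
It is a *masked sampler* if $Z_0=(\perp,\dots,\perp)$ and a revealed token never changes. It is a *uniform-source sampler* if $Z_0$ is uniform on $[q]^D$ and $\perp$ is never used. We write $\hat p$ for the law of $Z_K$.

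The rules $\pi_{t,i}$ may depend on $p$ and on the whole state in any way. The definition covers the Euler sampler of a masked model with any network and schedule. It also covers any deterministic rule that selects positions from the current state, such as an entropy threshold. It excludes fresh randomness shared by different positions within a step; see Remark 1.

### 2.2. Step Complexity

Let $K^*(D,q,\varepsilon)$ be the least $K$ such that every $p$ has a $K$-step masked sampler with $TV(p,\hat p)\le\varepsilon$. Call a sampler *support-preserving* if its output always lies in the support of $p$. Define $K^+(D,q,\varepsilon)$ like $K^*$, with this additional requirement. Autoregressive sampling gives $K^*\le K^+\le D$.

## 3. Lower Bounds for Masked Samplers

We first identify two obstructions that no choice of network can avoid. They also indicate what an efficient construction must do.

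### 3.1. Dependence on the Vocabulary

Let $m=\min\{q,D\}$. Split $[D]$ into $\lceil D/m\rceil$ blocks whose sizes differ by at most one. Every block then has size in $[m/2,m]$. Let $p_{\rm perm}$ be uniform on the sequences whose restriction to each block $B$ is a permutation of $[\,|B|\,]$.

**Theorem 1 (Vocabulary lower bound).** *Every $K$-step masked sampler satisfies*
$$
TV(p_{\rm perm},\hat p)\ \ge\ 1-\Big(\frac{8eK}{m}\Big)^D-\exp\Big(-\frac{D}{32K\log^2m}\Big).
$$
*For a support-preserving sampler, the last term can be dropped.*

To avoid writing a value twice, a factorized step must essentially reserve each value for one position. The only randomness left is the time at which each value is written. This gives about $K^D$ possible outputs, whereas the target has at least $(m/2e)^D$.

**Remark 1 (Shared randomness).** Suppose that each step may first draw a shared variable and then update the tokens independently given it. If the sequence of shared variables has at most $H$ possible values, the same proof gives Theorem 1 with $(8eK/m)^D$ multiplied by $H$. The order of the lower bound is thus unchanged for mixture denoisers with at most $D$ latent bits in total. If the shared variable is the set of positions to reveal, then $H\le K^D$, and $\Omega(\sqrt m)$ steps remain necessary.

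### 3.2. Dependence on the Length

**Theorem 2 (Length lower bound).** *For all sufficiently large $D$, there is a distribution $p$ on $\{1,2\}^D$ such that every masked sampler with at most $\frac12\log\log D$ steps, over any vocabulary, satisfies*
$$
TV(p,\hat p)\ge1-\frac{2\log\log D}{\log D}.
$$

The distribution is built from a hierarchy of random seeds, each of which pins some positions. A state with few revealed tokens carries too little information to determine the next seed. Until that seed is determined, revealing many tokens almost certainly contradicts it. A sampler therefore has to build up its randomness gradually.

## 4. Mask-Seeded Sampler

Consider an ideal procedure that, at each step, draws a full completion of the current state from $p$ and reveals a random part of it. This procedure is exact. It is not factorized, because the completion is shared by all positions.

We make it factorized by drawing one completion for each step and state *in advance*, and treating this table as part of the model. Each state now has a fixed and badly biased prediction. However, a given output can be reached through many mask patterns, and we show that the biases cancel in the sum over these patterns.

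### 4.1. Algorithm

Fix an integer $r<D$. Call positions $1,\dots,r$ the *key* and the other positions the *bulk*. A *schedule* is a list $a_1,\dots,a_L>0$ with sum one. Write $F_t=a_1+\dots+a_t$ and $F_0=0$.

For every $t\in[L]$ and every state $z$ with $p(z)>0$, independently draw a completion $W_t(z)\sim p(\cdot\mid z)$. With the table $W$ fixed, the sampler runs in three stages.

- **Stage I ($r$ steps).** At the $j$-th step, reveal key position $j$ with probability $1/2$, drawing its value from its conditional law under $p$ given the current state.
- **Stage II ($L$ steps).** At the $t$-th step, in state $z$, reveal each masked bulk position $i$ independently with probability $a_t/(1-F_{t-1})$, giving it the value $W_t(z)_i$.
- **Stage III ($r$ steps).** At the $j$-th step, if key position $j$ is still masked, draw it from its conditional law under $p$ given the current state.

For every table $W$, this is a support-preserving masked sampler with $2r+L$ steps. Denote its output law by $\hat p_W$.

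### 4.2. Non-Asymptotic Error Bound

Let $T_i\in[L]$ be the step of Stage II that reveals bulk position $i$. The $T_i$ are independent with law $(a_t)$. Let $T'$ be an independent copy of $T$, and define
$$
M(T,T')=\big\{t\in[L]:\{i:T_i<t\}=\{i:T'_i<t\}\big\},
$$
$$
Y(T)=\mathbb E_{T'}\Big[q^{\,\#\{i:\ T_i\in M(T,T')\}}\Big].
$$
Thus $M(T,T')$ is the set of steps that two runs enter with the same bulk mask. The *overlap* $Y$ charges a factor $q$ for each token revealed at such a step.

**Theorem 3 (Mask-seeded sampler).** *For every $p$, every schedule and every $B>0$,*
$$
\mathbb E_W\big[TV(p,\hat p_W)\big]\le\mathbb P\big(Y(T)>B\big)+\sqrt{B\,2^{-r}}.
$$

The right-hand side does not involve $p$. It remains to find a short schedule for which $\log Y$ is small with high probability.

### 4.3. Choosing the Unmasking Schedule

A token uses up to $\log q$ bits of the seed, while revealing it at step $t$ supplies $\log(1/a_t)$ bits. This suggests keeping $a_t$ below $1/q$. In addition, a step must not use more randomness than the earlier steps have accumulated. We therefore set
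$$
a_t=\min\Big\{\frac1{4q},\ 1-F_{t-1},\ \frac1D+c_tF_{t-1}\Big\},\qquad
c_t=\begin{cases}\dfrac12,&F_{t-1}\le q^{-2},\\[4pt] \dfrac1{4\log q},&F_{t-1}>q^{-2},\end{cases}
\tag{1}
$$
and stop at the step $L$ with $F_L=1$.

**Proposition 1 (Overlap bound).** *The schedule (1) has $4q\le L\le4q+8\log^2q+2\log D+2$. For every $r<D$ and $\varepsilon\in(0,1/2]$,*
$$
\mathbb P\big(Y(T)>B\big)\le\frac\varepsilon2,\qquad\text{where}\quad B=2^L\cdot\frac4\varepsilon\cdot\Big(\frac{4eL}\varepsilon\Big)^{\log q}.
$$

Together with Theorem 3 and the lower bounds, this gives our main result.

**Theorem 4 (Step complexity of masked samplers).** *There are absolute constants $c,C>0$ such that, for all $D,q\ge2$ and $\varepsilon\in(0,1/2]$,*
$$
c\Big(\min\Big\{q,\frac D{\log^2D}\Big\}+\log\log D\Big)\ \le\ K^*\ \le\ K^+\ \le\ C\Big(q+\log D+\log q\log\frac1\varepsilon\Big).
$$
*Moreover, $c\min\{q,D\}\le K^+\le D$.*

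**Table 1.** Worst-case number of steps of masked samplers at a fixed accuracy $\varepsilon\le1/2$.

| Vocabulary size | All samplers ($K^*$) | Support-preserving samplers ($K^+$) |
|---|---|---|
| $2\le q<\log D$ | $\Omega(q+\log\log D)$ and $O(\log D)$ | $\Omega(q+\log\log D)$ and $O(\log D)$ |
| $\log D\le q\le D/\log^2D$ | $\Theta(q)$ | $\Theta(q)$ |
| $q>D/\log^2D$ | $\Omega(D/\log^2D)$ and $O(\min\{q,D\})$ | $\Theta(\min\{q,D\})$ |

**Remark 2 (Size of the model).** The proof of Theorem 3 needs only that the $W_t$ are independent across $t$, and that entries of $W_t$ with different masks are pairwise independent. Suppose a circuit samples $p(\cdot\mid z)$ from $z$ and $b$ random bits. At step $t$, we may feed it the image of the mask under a random affine map $\mathbb F_2^D\to\mathbb F_2^b$, drawn independently for each $t$ and then fixed. This adds only $O(bD)$ gates, so no exponential table is needed. The circuit still computes a full completion, so the saving is in factorized steps rather than in total computation.

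**Remark 3 (Tokenization).** Write each token as $\lceil\log q\rceil$ bits and mask the bits separately. Theorem 4 then gives $O(\log D+\log\log q+\log(1/\varepsilon))$ steps for every target. For $q=D$, the distribution $p_{\rm perm}$ thus needs $\Omega(D/\log^2D)$ steps when whole tokens are masked, and $O(\log D)$ steps when bits are masked.

## 5. Alias Sampler for the Uniform Source

A uniform source supplies $D\log q$ random bits at the start, and its tokens may be overwritten. The remaining obstruction is that all its probabilities equal $q^{-D}$, while those of the target are arbitrary.

### 5.1. Algorithm

Let $N=q^D$ and $n=q^{D-1}$. Write a sequence as $(j,v)$, where $j\in[n]$ indexes its first $D-1$ tokens and $v$ is its last token. Let $\lambda_j$ be $N$ times the probability of prefix $j$ under $p$.

Since $\sum_j\lfloor\lambda_j\rfloor\ge N-n$, there are integers $0\le n_j\le\lambda_j$ with sum $N-n$. The remainders $\lambda_j-n_j$ sum to $n$. Walker's alias method (Lemma 3) gives numbers $\theta_j\in[0,1]$ and indices $\alpha(j)\in[n]$ such that
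$$
\lambda_j=n_j+\theta_j+\sum_{k:\ \alpha(k)=j}(1-\theta_k).\tag{2}
$$
Partition the $N$ source sequences into groups of sizes $n_j+1$.

- **First step.** Send $n_j$ members of group $j$ to $(j,1)$. Send the remaining member to $(j,1)$ with probability $\theta_j$, and to $(j,2)$ otherwise.
- **Second step.** From $(j,1)$ write the prefix $j$, and from $(j,2)$ write the prefix $\alpha(j)$. Draw the last token from its conditional law under $p$ given that prefix.

Given the current state, only the last token is random in each step. Both steps are therefore factorized.

### 5.2. Exactness and One-Step Analysis

**Theorem 5 (Uniform source).** *For every $p$, the alias sampler satisfies $\hat p=p$. In contrast,*
$$
\frac1{18q}\le\sup_p\inf_{\hat p}TV(p,\hat p)\le\frac1{4q},
$$
*where the infimum is over the output laws of one-step uniform-source samplers.*

**Remark 4 (Revising tokens).** One factorized step turns the all-mask state into a uniform sequence. If revealed tokens may be overwritten, three steps therefore sample any distribution exactly. If they may not, Theorem 4 requires $\Omega(D/\log^2D)$ steps when $q\ge D$.

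## 6. Related Work

**Step bounds for discrete diffusion.** For samplers that use the true marginals, the error is controlled by information-theoretic measures of dependence (Li & Cai, 2025; Chen et al., 2025; Lavenant & Zanella, 2025; Dmitriev et al., 2026). These bounds give few steps for structured targets, but do not improve on order $D$ in the worst case. The multi-step lower bounds of Feng et al. (2025) and Hayakawa et al. (2025) also assume true or nearly true marginals, so they are consistent with Theorem 4. Kang et al. (2025) use shuffling as a hard task for parallel decoding. Theorem 1 shows that a block version of this task is hard for every network and every factorized unmasking rule. Anari et al. (2024) and Chen & Wang (2026) study a different resource, namely rounds or queries to a marginal or score oracle.

**Expressivity of few-step generators.** Khan et al. (2026) and Peng et al. (2026) describe the limitation of one factorized step from a deterministic source. Zhu et al. (2025) use random initial tokens for one-step generation, and Yoo et al. (2025) reduce the factorization error by changing the coupling between source and target. Theorem 5 gives the representational limits of such methods for the uniform source. The closest theoretical work is Jiang et al. (2025). They simulate sampling circuits using additional chain-of-thought tokens, and separate models with and without revision for constant-depth predictors. Our upper bound uses no additional tokens, and the separation in Remark 4 holds for unrestricted predictors.

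**Proof techniques.** Approximating a distribution with a random codebook is the soft-covering method of Wyner (1975) and Han & Verdú (1993). Bounding a sum over paths through the meetings of two independent paths is the second-moment method for directed polymers (Bolthausen, 1989). Reusing randomness through pairwise independent hashing goes back to Impagliazzo & Zuckerman (1989). In our setting, the seed must be stored and renewed in a mask pattern that can only lose masks.

## 7. Conclusion and Future Work

We have shown that factorization alone does not force the number of steps to grow linearly with the sequence length. Masked samplers need $\Theta(q)$ steps over a wide range of vocabulary sizes, and uniform-source samplers need two.

Two gaps remain at fixed accuracy. For a constant vocabulary, the complexity lies between $\log\log D$ and $\log D$. For very large vocabularies, our bounds on $K^*$ differ by a factor of at most $\log^2D$. It would also be useful to replace $q$ by a perplexity of the target, and to understand whether distillation can learn to use the mask as a seed.

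# Appendix

Appendix A fixes notation, and Appendix B collects four lemmas. Appendix C proves the lower bounds for masked samplers. Appendix D proves the results of Sections 4 and 5.

## A. Notation

We write $[n]=\{1,\dots,n\}$. For a sequence $x$ and a set $S\subseteq[D]$, the state $x_S$ agrees with $x$ on $S$ and is masked elsewhere. For a state $z$, let $|z|$ be the number of revealed positions. Let $p(z)$ be the probability that a sample from $p$ agrees with $z$ on those positions, and let $p(\cdot\mid z)$ be the corresponding conditional law. We use the identities
$$
TV(p,\hat p)=\sum_x\big(p(x)-\hat p(x)\big)_+=1-\sum_x\min\{p(x),\hat p(x)\}.
$$

## B. Auxiliary Lemmas

The first lemma is the negative association of balls in bins (Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998).

**Lemma 1 (Negative association).** *Let finitely many balls independently choose bins, with arbitrary laws, and let $A_s$ be the set of balls in bin $s$. If the set functions $f_s\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_sf_s(A_s)\le\prod_s\mathbb Ef_s(A_s)$.*

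**Lemma 2 (Double occurrence).** *Let $E_1,\dots,E_k$ be independent events with nonincreasing probabilities, and let $\beta=\mathbb P(E_2\cup\dots\cup E_k)$. Then at least two of the events occur with probability at least $\beta^2/4$.*

*Proof.* Let $u_j=\mathbb P(E_j\cup E_{j+2}\cup E_{j+4}\cup\cdots)$. Comparing the events term by term gives $u_1\ge u_2\ge u_3$. Hence $\beta\le u_2+u_3\le2u_2$. The probability that both an odd-indexed and an even-indexed event occur is $u_1u_2\ge\beta^2/4$. ∎

**Lemma 3 (Alias method; Walker, 1977).** *If $\mu_1,\dots,\mu_n\ge0$ sum to $n$, there are $\theta_j\in[0,1]$ and $\alpha(j)\in[n]$ such that $\mu_j=\theta_j+\sum_{k:\alpha(k)=j}(1-\theta_k)$ for all $j$.*

*Proof.* For $n=1$, take $\theta_1=1$. Otherwise, choose distinct $j,k$ with $\mu_j\le1\le\mu_k$. Set $\theta_j=\mu_j$ and $\alpha(j)=k$. Remove $j$, subtract $1-\mu_j$ from $\mu_k$, and use induction. ∎

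**Lemma 4 (Product measures near a code).** *Suppose that no two elements of $\mathcal C\subseteq[q]^D$ differ in exactly one position. Then every product measure $\pi$ satisfies $1-\max_x\pi(x)\le2\pi(\mathcal C^c)$.*

*Proof.* Draw $X,X'\sim\pi$ independently. If they differ, swap their entries at the first position where they differ, and let $X''$ be the new value of $X$. Otherwise let $X''=X$. The swap is a measure-preserving involution on pairs, so $X''\sim\pi$. When $X\ne X'$, at least one of $X,X''$ lies outside $\mathcal C$. Therefore $1-\max_x\pi(x)\le\mathbb P(X\ne X')\le2\pi(\mathcal C^c)$. ∎

## C. Proof of Lower Bounds

### C.1. Proof of Theorem 1

We show that a run with a valid output rarely writes many values away from their most likely positions. We then count the outputs of the remaining runs.

**Step 0. Slots and owners.** Call a sequence *valid* if it lies in the support of $p_{\rm perm}$. The number of valid sequences is $\prod_B|B|!\ge(m/2e)^D$.

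A *slot* is a pair $(B,v)$, where $B$ is a block and $v\in[\,|B|\,]$. There are $D$ slots. A position in $B$ *writes* this slot when it is revealed with value $v$. In a run with valid output, every slot is written exactly once and nothing else is written.

Fix a step $t$ and a state $z$. The *owner* of a slot is the masked position most likely to write it in this step, with ties broken by index. A write by another position is *foreign*. Let $\Phi_t$ be the number of slots that receive a foreign write at step $t$, and let $\Phi=\sum_t\Phi_t$. Let $V_t$ be the indicator that no slot is written twice within step $t$.

**Step 1. Bounding the number of foreign writes.** Condition on the history before step $t$. Let $\beta_s$ be the probability that slot $s$ receives a foreign write at this step. Treat the positions as balls and the slots as bins, with one extra bin for writing no slot. For $0\le\lambda\le1/2$ we have $e^{2\lambda}-1\le4\lambda$, so Lemmas 1 and 2 give
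$$
\mathbb EV_t\le\prod_s\Big(1-\frac{\beta_s^2}4\Big),\qquad \mathbb Ee^{2\lambda\Phi_t}\le\prod_s(1+4\lambda\beta_s).
$$
Since $4\lambda\beta-\beta^2/4\le16\lambda^2$, the Cauchy–Schwarz inequality yields $\mathbb E[V_te^{\lambda\Phi_t}]\le e^{8\lambda^2D}$.

A valid output requires $V_t=1$ for every $t$. Iterating the conditional bound and using Markov's inequality, we obtain
$$
\mathbb P(Z_K\text{ is valid},\ \Phi\ge f)\le\exp(8\lambda^2DK-\lambda f).
$$
Take $f=D/\log m$ and $\lambda=f/(16DK)\le1/16$. The right-hand side becomes $\exp(-D/(32K\log^2m))$.

**Step 2. Counting the remaining outputs.** Let $E$ be the set of valid outputs of runs with $\Phi<f$. For such a run, record for each slot the step at which it is written and whether the write is foreign. For each foreign write, also record the position within the block.

These data determine the run by induction on $t$, because $Z_{t-1}$ determines the owners at step $t$. Hence $|E|\le(2K)^Dm^f=(4K)^D$, and $p_{\rm perm}(E)\le(8eK/m)^D$. Consequently,
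$$
1-TV(p_{\rm perm},\hat p)\le p_{\rm perm}(E)+\mathbb P(Z_K\text{ is valid},\ \Phi\ge f),
$$
which proves the first claim.

If the sampler is support-preserving, a double write has probability zero at every reachable state. Lemma 2 then gives $\beta_s=0$ for every slot. Thus $\Phi=0$ almost surely, and the last term vanishes. ∎

### C.2. Proof of Theorem 2

**Step 0. Reductions and parameters.** We may assume that the sampler uses only the letters 1 and 2. Indeed, moving the probability of every other letter to the letter 1 does not decrease the probability of any run over $\{1,2\}$. It therefore does not increase the distance to a target on $\{1,2\}^D$. By adding idle steps, we may also assume $K=\lfloor\frac12\log\log D\rfloor$.

Let $\ell=\lceil\log(3D)\rceil$ and $k_0=1$. For $t\ge1$, define
$$
h_t=4\ell k_{t-1},\qquad g_t=\big\lceil\sqrt{h_tD}\,\big\rceil,\qquad k_t=24\ell^2g_t,\qquad J_t=\lceil8\ell D/g_t\rceil.
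$$
With $A=192\ell^3$, we have $h_{t+1}\le A\sqrt{h_tD}$. Induction gives $h_{t+1}\le A^2D^{1-2^{-t}}$. For large $D$ we have $D^{2^{-K}}\ge2^{\sqrt{\log D}}>A^2$, so $h_t<D$ for all $t\le K+1$. In particular, $k_K<D$.

For $t\le K$, it follows that $k_{t-1}\le h_t\le g_t$ and $4g_t\le h_{t+1}<D$. Therefore
$$
\sum_{s\le t}h_s\le2h_t,\qquad\sum_{s<t}g_s\le g_t,\qquad J_t\le\frac{9\ell D}{g_t}\le2^{2\ell}.\tag{3}
$$

**Step 1. Constructing the target.** A *pinning of size $g$* assigns letters to $g$ positions. For each $t\le K$, we claim that there are pinnings $y_{t,\sigma}$ of size $g_t$, indexed by seeds $\sigma\in\{0,1\}^{h_t}$, with the following property:

$(\ast)$ For any $J_t$ distinct seeds, all but at most $4g_t$ positions are pinned to 1 by one of these seeds and to 2 by another.

To prove the claim, drop the subscript $t$ and choose the pinnings independently and uniformly. If $(\ast)$ fails, some $J$ seeds all avoid $4g$ position–letter pairs on distinct positions. Fix such pairs, and draw a pinning one position at a time. At each draw, at least $3g$ of the marked positions are unused. The pinning therefore avoids all the pairs with probability at most $(1-3g/(2D))^g$. By a union bound, $(\ast)$ fails with probability at most
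$$
2^{hJ}(2D)^{4g}\exp\Big(-\frac{3Jg^2}{2D}\Big)\le(2/e)^{hJ+4\ell g}<1.
$$
Here we used $Jg^2/D\ge hJ$ and $Jg^2/(2D)\ge4\ell g$. This proves the claim.

Now draw independent uniform seeds $\sigma_1,\dots,\sigma_K$. Let $X_i$ be the letter assigned by the first of $y_{1,\sigma_1},\dots,y_{K,\sigma_K}$ that pins $i$, and let $X_i=1$ if none does. Let $p$ be the law of $X$.

**Step 2. A large step is compatible with few seeds.** Fix a step $t$ and a state $z$. Let $w_t(z)$ be the expected number of positions revealed in this step from $z$.

Given seeds $\sigma_{\le t}$, a *conflict* is a write that contradicts $y_{t,\sigma_t}$ at a position pinned by none of the earlier seeds. Let $\gamma_t(z,\sigma_{\le t})$ be the expected number of conflicts in step $t$. Since the step is factorized, it has no conflict with probability at most $e^{-\gamma_t(z,\sigma_{\le t})}$.

Fix $z$ and $\sigma_{<t}$, and suppose that $J_t$ values of $\sigma_t$ satisfy $\gamma_t\le2h_t$. Exclude the exceptional positions in $(\ast)$ and the positions pinned by $\sigma_{<t}$. By (3), this excludes at most $5g_t$ positions. Any write at another position is a conflict for one of these $J_t$ seeds. Hence
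$$
w_t(z)\le2h_tJ_t+5g_t\le23\ell g_t.
$$
Call $z$ *heavy* at step $t$ if $w_t(z)>23\ell g_t$. We have shown that, for a heavy state and any $\sigma_{<t}$, fewer than $J_t$ values of $\sigma_t$ satisfy $\gamma_t\le2h_t$.

**Step 3. Deriving the final bound.** Couple the run with the seeds so that $\mathbb P(Z_K=X)=1-TV(p,\hat p)$. For each $t$, consider three events.

- **(a)** Some heavy state $z$ with $|z|\le k_{t-1}$ has $\gamma_t(z,\sigma_{\le t})\le2h_t$. This event depends only on the seeds. There are at most $(2D+1)^{k_{t-1}}\le2^{\ell k_{t-1}}$ such states. By Step 2 and (3), its probability is at most $2^{\ell k_{t-1}}J_t2^{-h_t}\le2^{-\ell}$.
- **(b)** Step $t$ has no conflict with some tuple $\sigma'_{\le t}$ for which $\gamma_t(Z_{t-1},\sigma'_{\le t})>2h_t$. This event depends only on the run. A union bound over tuples bounds its probability by $2^{2h_t}e^{-2h_t}\le2^{-\ell}$.
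- **(c)** The state $Z_{t-1}$ is not heavy, but step $t$ reveals more than $23\ell^2g_t$ positions. By Markov's inequality, this has probability at most $1/\ell$.

Suppose that $Z_K=X$ and that none of these events occurs. We show by induction that $|Z_t|\le k_t$, which is clear for $t=0$. Since $Z_K=X$, step $t$ has no conflict with the true seeds. As (b) does not occur, $\gamma_t(Z_{t-1},\sigma_{\le t})\le2h_t$. As (a) does not occur, $Z_{t-1}$ is not heavy. As (c) does not occur,
$$
|Z_t|\le k_{t-1}+23\ell^2g_t\le k_t.
$$
This gives $|Z_K|\le k_K<D$, a contradiction. Therefore $\mathbb P(Z_K=X)\le3K/\ell\le2\log\log D/\log D$. ∎

## D. Proof of Sampling Results

### D.1. Proof of Theorem 3

**Step 1. Writing the output law as an average over masks.** Let $R$ be the set of key positions revealed in Stage I, and let $\omega=(R,T)$. The set $R$ is uniform and independent of $T$, and the law of $\omega$ does not depend on $W$. Define
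$$
S_0=R,\qquad A_t=\{i:T_i=t\},\qquad S_t=S_{t-1}\cup A_t.
$$
For $x$ in the support of $p$, the chain rule gives
$$
p(x)=p(x_R)\,\Big(\prod_{t=1}^Lp(x_{A_t}\mid x_{S_{t-1}})\Big)\,p(x\mid x_{S_L}).\tag{4}
$$
Given $\omega$ and $W$, the probability of outputting $x$ is the same product, with the $t$-th middle factor replaced by the indicator that $W_t(x_{S_{t-1}})$ agrees with $x$ on $A_t$. Thus
$$
\frac{\hat p_W(x)}{p(x)}=\mathbb E_\omega\prod_{t=1}^L\xi_t,\qquad
\xi_t=\frac{\mathbb 1\{W_t(x_{S_{t-1}})\text{ agrees with }x\text{ on }A_t\}}{p(x_{A_t}\mid x_{S_{t-1}})}.
$$
For fixed $x$ and $\omega$, the variables $\xi_1,\dots,\xi_L$ are independent and have mean one over the choice of $W$.

**Step 2. Truncating.** Let $G=\{Y(T)\le B\}$ and $g_W(x)=\mathbb E_\omega[\mathbb 1_G\prod_t\xi_t]$. Then $g_W\le\hat p_W/p$ and $\mathbb E_Wg_W(x)=\mathbb P(G)$. It follows that
$$
\mathbb E_WTV(p,\hat p_W)\le\mathbb E_W\mathbb E_{x\sim p}\big(1-g_W(x)\big)_+\le\mathbb P(G^c)+\sqrt{\mathbb E_{x\sim p}\operatorname{Var}_Wg_W(x)}.\tag{5}
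$$

**Step 3. Comparing two runs.** Let $\omega'$ be an independent copy of $\omega$, and mark the corresponding quantities with primes. Then
$$
\operatorname{Var}_Wg_W(x)=\mathbb E_{\omega,\omega'}\Big[\mathbb 1_G\mathbb 1_{G'}\Big(\prod_{t=1}^L\mathbb E_W[\xi_t\xi'_t]-1\Big)\Big].
$$
If $S_{t-1}\ne S'_{t-1}$, the two variables use different table entries, and $\mathbb E_W[\xi_t\xi_t']=1$. Stage II reveals no key position. Hence this holds for every $t$ when $R\ne R'$, and such pairs contribute zero.

When $R=R'$, we have $S_{t-1}=S'_{t-1}$ exactly for $t\in M(T,T')$. At these steps, bound $\xi_t$ by $1/p(x_{A_t}\mid x_{S_{t-1}})$ and use $\mathbb E_W\xi'_t=1$. This gives
$$
\operatorname{Var}_Wg_W(x)\le\mathbb E_{\omega,\omega'}\Big[\mathbb 1\{R=R'\}\,\mathbb 1_G\prod_{t\in M(T,T')}\frac1{p(x_{A_t}\mid x_{S_{t-1}})}\Big].
$$

**Step 4. Averaging over the target.** Fix $\omega$ and a set $M\subseteq[L]$. In (4), cancel the middle factors indexed by $M$, and sum over the groups of tokens from last to first. A group with $t\in M$ has at most $q^{|A_t|}$ values. Every other group contributes a factor of at most one. Therefore
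$$
\mathbb E_{x\sim p}\prod_{t\in M}\frac1{p(x_{A_t}\mid x_{S_{t-1}})}\le q^{\sum_{t\in M}|A_t|}.
$$
Since $\mathbb P(R=R')=2^{-r}$, we obtain
$$
\mathbb E_{x\sim p}\operatorname{Var}_Wg_W(x)\le2^{-r}\,\mathbb E[\mathbb 1_GY(T)]\le2^{-r}B.
$$
Substituting this into (5) proves the theorem. ∎

### D.2. Proof of Proposition 1

Let $\theta=1/\log q$, so that $0<\theta\le1$ and $q^\theta=2$.

**Step 1. Counting the steps.** Since $a_t\le1/(4q)$, we have $L\ge4q$. The first term in (1) attains the minimum at most $4q$ times, and the second at most once.

Consider the steps at which the third term attains it. If $F_{t-1}\le q^{-2}$, then $F_t\ge\max\{1/D,\frac32F_{t-1}\}$, so there are at most $1+2\log D$ such steps. If $F_{t-1}>q^{-2}$, then $F_t\ge(1+\theta/4)F_{t-1}\ge2^{\theta/4}F_{t-1}$, so there are at most $8\log^2q$ such steps. Adding these counts proves the bound on $L$.

**Step 2. Decomposing the overlap.** The set $M(T,T')$ always contains 1. Any $M\subseteq[L]$ containing 1 cuts $[L]$ into intervals, one starting at each element of $M$. Write $I(s)$ for the interval containing $s$, and let $a(I)=\sum_{s\in I}a_s$.

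The event $M(T,T')\supseteq M$ holds exactly when $T'_i\in I(T_i)$ for every bulk position $i$. Hence
$$
Y(T)\le\sum_{M\ni1}Y_M,\qquad Y_M=\prod_i a(I(T_i))\,q^{\mathbb 1\{T_i\in M\}}.
$$
The factors of $Y_M$ are independent. Each has mean $\sum_Ia(I)v(I)$, where
$$
v(I)=a(I)+(q-1)a_{\min I}.
$$
If $a(I)\le1/2$, then $v(I)\le3/4$. We also have $v(I)\le q\,a(I)$ for every interval.

**Step 3. Separating the large interval.** Let $u_t=1/q$ if $F_{t-1}\le q^{-2}$, and let $u_t=3/4$ otherwise. Define
$$
U_t=q^{\#\{i:\,T_i=t\}}\;u_t^{\#\{i:\,T_i<t\}}.
$$
If every interval of $M$ has $a(I)\le1/2$, put $\tilde Y_M=Y_M$. In this case $\mathbb E\tilde Y_M\le1$.

Otherwise, exactly one interval $I^*$ has $a(I^*)>1/2$. Let $t=\min I^*$ and put $\tilde Y_M=Y_M/U_t$. Every interval before $I^*$ satisfies $v(I)\le\min\{3/4,qF_{t-1}\}\le u_t$. Thus $\tilde Y_M$ is a product of independent factors, each with mean
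$$
\sum_{I\text{ before }I^*}a(I)\frac{v(I)}{u_t}+a(I^*)^2+\sum_{I\text{ after }I^*}a(I)v(I)\le\sum_Ia(I)=1.
$$
In both cases $\mathbb E\tilde Y_M\le1$, and
$$
Y(T)\le\max\{1,U_1,\dots,U_L\}\sum_{M\ni1}\tilde Y_M.\tag{6}
$$

**Step 4. Deriving the tail bound.** By Markov's inequality, the sum in (6) exceeds $2^L\cdot4/\varepsilon$ with probability at most $\varepsilon/4$.

We have $1-q^{-\theta}=1/2$, and concavity gives $1-(3/4)^\theta\ge\theta/4$. Hence $1-u_t^\theta\ge c_t$. By (1),
$$
\mathbb EU_t^\theta=\big(1+a_t-F_{t-1}(1-u_t^\theta)\big)^{D-r}\le\Big(1+\frac1D\Big)^{D-r}\le e.
$$
Each $U_t$ therefore exceeds $(4eL/\varepsilon)^{1/\theta}$ with probability at most $\varepsilon/(4L)$. A union bound in (6) finishes the proof. ∎

### D.3. Proof of Theorem 4

For the upper bound, take $L$ and $B$ from Proposition 1, and set $r=\lceil\log(4B/\varepsilon^2)\rceil$. Since $L\ge4q$, we have $\log q\log L\le\log^2L=O(L)$. Therefore
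$$
2r+L=O\Big(L+\log q\log\frac1\varepsilon\Big)=O\Big(q+\log D+\log q\log\frac1\varepsilon\Big).
$$
If $r\ge D$, the autoregressive sampler meets this bound. Otherwise, Theorem 3 and Proposition 1 give $\mathbb E_WTV(p,\hat p_W)\le\varepsilon$. Some fixed table then has error at most $\varepsilon$, and its sampler is support-preserving.

For the lower bounds, let $m=\min\{q,D\}$. If $K\le m/88$, then $(8eK/m)^D\le1/16$. If also $K\le D/(32\log^2m)$, Theorem 1 gives an error of at least $1-1/16-1/e>1/2$. Hence
$$
K^*\ge\frac1{88}\min\Big\{q,\frac D{\log^2D}\Big\}.
$$
For support-preserving samplers the second condition is unnecessary, so $K^+\ge m/88$. Finally, Theorem 2 gives $K^*>\frac12\log\log D$ for large $D$. The remaining values of $D$ are covered by $K^*\ge1$ after decreasing $c$. ∎

### D.4. Proof of Theorem 5

**Step 1. Exactness in two steps.** By (2), the alias sampler outputs prefix $j$ with probability $\lambda_j/N$. Given the prefix, its last token has the correct conditional law. Hence $\hat p=p$.

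**Step 2. Upper bound for one step.** Let $\Lambda_j=\lambda_1+\dots+\lambda_j$, draw $U$ uniformly from $[0,1)$, and set
$$
\nu_j=\lfloor\Lambda_j+U\rfloor-\lfloor\Lambda_{j-1}+U\rfloor.
$$
These integers sum to $N$. Each $\nu_j$ is a rounding of $\lambda_j$ with mean $\lambda_j$, so $\mathbb E|\nu_j-\lambda_j|\le1/2$. Fix a value of $U$ for which $\sum_j|\nu_j-\lambda_j|\le n/2$.

Send $\nu_j$ source sequences to prefix $j$, and draw the last token from its conditional law under $p$. This is one factorized step, and its error is
$$
\frac1{2N}\sum_j|\nu_j-\lambda_j|\le\frac1{4q}.
$$

**Step 3. Lower bound for one step.** Let $\mathcal C=\{x:\sum_ix_i\equiv0\pmod q\}$. This set has $n\ge2$ elements and satisfies the hypothesis of Lemma 4. Let $p$ give mass $(q+\frac12)/N$ to $\lfloor n/2\rfloor$ elements of $\mathcal C$, mass $(q-\frac12)/N$ to another $\lfloor n/2\rfloor$ elements, and mass $q/N$ to the remaining element if $n$ is odd.

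A one-step sampler has output law $\hat p=\frac1N\sum_z\pi_z$, where each $\pi_z$ is a product measure. Let $\eta=TV(p,\hat p)$, so that $\hat p(\mathcal C^c)\le\eta$. Replace each $\pi_z$ by a point mass at its mode, and call the resulting law $\bar p$. Lemma 4 gives $TV(\hat p,\bar p)\le2\eta$.

All probabilities of $\bar p$ are multiples of $1/N$. Consequently,
$$
3\eta\ge TV(p,\bar p)\ge\frac{\lfloor n/2\rfloor}{2N}\ge\frac1{6q},
$$
which gives $\eta\ge1/(18q)$. ∎
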